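# The probability of efficiency in multiobjective linear programming with interval costs and interval weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiobjective linear programming with interval costs, one usually asks whether a solution is efficient for some or for all realizations of the costs. We ask for what proportion of them it is efficient. The costs are drawn independently and uniformly from their intervals, and the weights of the criteria are then chosen from given intervals. The favourable cost matrices form a set that is nonconvex in general and may have exponentially small volume. We prove that, for every fixed number $p$ of criteria, the probability that a given feasible solution is efficient has a fully polynomial randomized approximation scheme. For a nondegenerate basic solution, so does the probability that it is not efficient. The exponent of both algorithms is linear in $p$, which is optimal under the randomized exponential time hypothesis. Unless NP = RP, neither result extends to unbounded $p$, and the second does not extend to arbitrary feasible solutions. Both algorithms come from a method for measuring the solvable instances of an interval linear system whose uncertain coefficients multiply only a fixed number of variables.

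**Keywords** Multiobjective linear programming · Interval analysis · Weighted scalarization · Volume computation · Randomized algorithms

## 1 Introduction

We study the problem

$$\max\ Cx \quad\text{subject to}\quad Ax\le b \tag{1}$$

with $p$ criteria and $n$ variables. A feasible point $x^*$ is *efficient* if no feasible point is at least as good in all criteria and better in one. This happens exactly when $x^*$ solves

$$\max\ \lambda^TCx \quad\text{subject to}\quad Ax\le b \tag{2}$$

for some $\lambda>0$ (Ehrgott 2005).

The costs are known only to lie in an interval matrix $\boldsymbol C=[\underline C,\overline C]$. The admissible weights form an interval vector $\boldsymbol\lambda=[\underline\lambda,\overline\lambda]$ with $\underline\lambda>0$. We permit infinite upper bounds on the weights, so that $\boldsymbol\lambda=[1,\infty)^p$ gives ordinary efficiency.

The classical theory distinguishes solutions that are efficient for some $C\in\boldsymbol C$ from those that are efficient for all of them (Bitran 1980; Inuiguchi and Sakawa 1996; Henriques et al. 2020). The former tend to be too numerous. The latter often do not exist, and they are co-NP-hard to recognize (Hladík 2012). Hladík (2022) added interval weights and classified the six ways of quantifying $\lambda$ and $C$. Each of these concepts gives a yes-or-no answer, so a solution that fails in a negligible corner of $\boldsymbol C$ may be classified together with one that fails almost everywhere.

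Measuring the favourable data is an old remedy. It underlies the hypervolume criterion of Charnetski and Soland (1978) and acceptability analysis (Lahdelma et al. 1998), and probabilistic notions of efficiency are used in stochastic programming (Ben Abdelaziz 2012). Direct simulation, however, controls only the absolute error. It needs exponentially many trials to see an exponentially rare event. Polynomial algorithms with a *relative* error guarantee are known for convex bodies (Dyer et al. 1991) and, by the technique of Karp et al. (1989), for unions of polynomially many of them. They are also known for certain mixed volumes (Dyer et al. 1998) and for star-shaped bodies with a large kernel (Chandrasekaran et al. 2010).

**Degrees of efficiency.** Replace the outer quantifier in the six concepts by a probability. This leads to four sets:

- the weights for which $x^*$ solves (2) for some $C\in\boldsymbol C$;
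- the weights for which it does so for all $C\in\boldsymbol C$;
- the cost matrices for which it does so for all $\lambda\in\boldsymbol\lambda$;
- the cost matrices for which it does so for some $\lambda\in\boldsymbol\lambda$.

For bounded $\boldsymbol\lambda$ and a nondegenerate basic solution, the first three are polytopes with short descriptions (Hladík 2022, Propositions 1, 2 and 8). Convex volume algorithms therefore apply to them. The fourth is the set on which $x^*$ is actually efficient. Neither it nor its complement need be a finite union of convex sets, and discretizing the weights can miss all of its volume (Examples 2 and 3).

This fourth set is our subject. With the entries of $C$ independent and uniform on their intervals, put

$$P_{\rm eff}:=\Pr\big[\,\exists\lambda\in\boldsymbol\lambda:\ x^*\text{ solves (2)}\,\big],\qquad P_{\rm fail}:=1-P_{\rm eff}.$$

For fixed $p$, we approximate $P_{\rm eff}$ to any relative accuracy in polynomial time, at any feasible point. At a nondegenerate basic solution we do the same for $P_{\rm fail}$. This is a separate task, since a relative approximation of a number close to one says little about its complement. Lower bounds under standard complexity assumptions account for both restrictions. We know of no earlier polynomial algorithm with a relative error guarantee for either probability, even for two uncertain criteria.

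**Roadmap.** Section 2 contains the algorithms and the lower bounds. Section 3 gives examples, and Sect. 4 treats random weights, other input sets and the generation of scenarios.

**Notation.** All data are rational, and $L$ is their binary size. To *estimate* a number $V\ge0$ means to return, for a given $\varepsilon\in(0,1)$ and with probability at least $3/4$, a number in $[(1-\varepsilon)V,(1+\varepsilon)V]$. Constants in $O(\cdot)$ are absolute unless stated otherwise. We write $\mathbb B$ for the Euclidean unit ball and $\omega_j$ for its volume in $\mathbb R^j$, with $\omega_0=1$.

## 2 Probabilities of efficiency and of failure

Let $A_0$ consist of the rows of $A$ that are active at $x^*$. Then $x^*$ solves (2) if and only if the system

$$A_0^Ty=C^T\lambda,\qquad y\ge0 \tag{3}$$

is solvable. We call $x^*$ *nondegenerate basic* if $A_0$ is square and nonsingular. In that case (3) becomes

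$$DC^T\lambda\ge0,\qquad D:=(A_0^{-1})^T. \tag{4}$$

Table 1 collects the results. "Intractable" means that there is no polynomial randomized algorithm unless NP = RP.

**Table 1** Complexity of estimation

| Quantity | Solution $x^*$ | $p$ fixed | $p$ part of the input |
|---|---|---|---|
| $P_{\rm eff}$ | Nondegenerate basic | Polynomial | Intractable |
| $P_{\rm eff}$ | Arbitrary feasible | Polynomial | Intractable |
| $P_{\rm fail}$ | Nondegenerate basic | Polynomial | Intractable |
| $P_{\rm fail}$ | Arbitrary feasible | Intractable already for $p=1$ | Intractable |

We also use the *randomized exponential time hypothesis* (rETH), which says that no bounded-error algorithm solves 3-SAT in time subexponential in the number of variables. By the reduction of Chen et al. (2006), it rules out detecting a clique of size $\kappa$ in an $N$-vertex graph in randomized time $f(\kappa)N^{o(\kappa)}$, for any computable $f$.

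### 2.1 Solvability of random interval systems

Both algorithms reduce to systems of the form

$$Fw+Gy+Hz\le g,\qquad z_j=a_j\,\ell_j(w),\quad j=1,\dots,M. \tag{5}$$

The unknowns are $w\in\mathbb R^k$, $z\in\mathbb R^M$ and a vector $y$ of any length. The functions $\ell_j$ are affine, and $a\in[0,1]^M$ is a vector of parameters. For fixed $a$ the system is linear. Let $\Omega$ be the set of those $a\in[0,1]^M$ for which it is solvable. This set is semialgebraic, hence measurable.

**Theorem 1** *Let $T$ systems of the form (5) have the same parameter vector $a$. Suppose that each has size at most $L$ and at most $k$ variables $w$, where $1\le k\le L$. Then $\operatorname{vol}(\Omega_1\cup\dots\cup\Omega_T)$ can be estimated in time $L^{O(k)}(T/\varepsilon)^{O(1)}$.*

For instance, take any system of interval linear equations and inequalities whose uncertain entries lie in the right-hand side and in a fixed number of columns. The proportion of its solvable realizations can then be estimated in polynomial time.

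The proof occupies Sects. 2.4–2.6. We first draw the consequences for (1).

### 2.2 The probability of efficiency

**Theorem 2** *For any feasible $x^*$, the probability $P_{\rm eff}$ can be estimated in time $L^{O(q+1)}\varepsilon^{-O(1)}$, where $q\le p$ is the number of criteria that have an uncertain coefficient.*

**Proof** Write

$$C_{ij}=\underline C_{ij}+a_{ij}(\overline C_{ij}-\underline C_{ij}),\qquad a_{ij}\in[0,1], \tag{6}$$

for the uncertain entries. In system (3) with the constraint $\lambda\in\boldsymbol\lambda$, the parameter $a_{ij}$ occurs only in the product $a_{ij}\lambda_i$. So the system has the form (5), with $w$ consisting of the weights of the $q$ uncertain criteria. Apply Theorem 1. □

Exact computation is #P-hard already for $p=1$. Indeed, take the cost vector $(c,1)$ with $c\in[0,1]^{n-1}$, and choose $D$ so that (4) reads $c\ge0$, $\alpha^Tc\le1$. Then $P_{\rm eff}$ is the volume of a knapsack polytope (Dyer and Frieze 1988).

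Next we show that the exponent has to grow linearly with the number of criteria. The encoding of cliques by polygons follows an idea used for norm maximization by Knauer et al. (2015).

**Theorem 3** *Fix $\delta\in(0,1)$. No randomized algorithm approximates $P_{\rm eff}$ within the factor $2^{n^{1-\delta}}$ in polynomial time unless NP = RP. Under rETH, none does so in time $f(p)L^{o(p)}$ with $f$ computable. This holds even if the feasible set is a cube and $x^*$ is its vertex.*

**Proof** Take the feasible set $[-1,0]^n$ and $x^*=0$. Condition (4) is $C^T\lambda\ge0$. After fixing one weight $\lambda_0=1$, we can thus impose any linear inequality on the other weights by adding a column to $C$.

Let a graph on $\{1,\dots,N\}$ and a number $\kappa\le N$ be given, with $N$ large. Introduce weights $\lambda_1,\dots,\lambda_{2\kappa}\in[1/N,N]$, grouped into pairs $(s_i,t_i)$. For a vertex $\alpha$ put

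$$\varphi_\alpha(s,t):=s/\alpha+\alpha t-2.$$

The value $\varphi_\alpha(\beta,1/\beta)=(\alpha-\beta)^2/(\alpha\beta)$ is zero for $\beta=\alpha$ and at least $N^{-2}$ for every other vertex $\beta$. Impose the exact constraints

$$(s_i,t_i)\in\operatorname{conv}\{(\alpha,1/\alpha):\ \alpha=1,\dots,N\},\qquad \varphi_\alpha(s_i,t_i)+\varphi_\beta(s_j,t_j)\ge N^{-2}, \tag{7}$$

the latter for all $i<j$ and all equal or nonadjacent $\alpha,\beta$.

A clique $\alpha_1,\dots,\alpha_\kappa$ gives the solution $(s_i,t_i)=(\alpha_i,1/\alpha_i)$, for which $\prod_i\lambda_i=1$. In general, if $(s,t)=\sum_\alpha\theta_\alpha(\alpha,1/\alpha)$ is a convex combination, then

$$\sum_\alpha\theta_\alpha\varphi_\alpha(s,t)=2(st-1).$$

Hence $st\ge1$, and $\varphi_\alpha(s,t)\le2(st-1)$ for some $\alpha$. Put $\eta:=1/(4N^2)$. If a solution of (7) has $s_it_i<1+\eta$ for all $i$, then the vertices selected in this way form a clique. So, if there is no clique of size $\kappa$, every solution has $\prod_i\lambda_i\ge1+\eta$.

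Now add the random constraints

$$c_{il}\lambda_i\le 1/N,\qquad c_{il}\in[0,1],\qquad i=1,\dots,2\kappa,\quad l=1,\dots,r.$$

The variables $U_i:=(\max_l c_{il})^r$ are independent and uniform on $[0,1]$, and the new constraints say that $U_i\le(N\lambda_i)^{-r}$. If a clique exists, then $P_{\rm eff}\ge\tau:=N^{-2\kappa r}$. Otherwise efficiency forces $\prod_iU_i\le\tau(1+\eta)^{-r}$. Since $\mathbb E\,U_i^{-(1-1/r)}=r$, Markov's probability inequality gives

$$P_{\rm eff}\le\big(\tau(1+\eta)^{-r}\big)^{1-1/r}r^{2\kappa}=\tau\,(Nr)^{2\kappa}(1+\eta)^{1-r}.$$

Choose $r:=N^{\lceil4/\delta\rceil}$. Then $n\le3Nr$, and the logarithm of the ratio between the two bounds is at least

$$\frac{r-1}{8N^2}-2N\ln(Nr),$$

which exceeds $2n^{1-\delta}$ for large $N$. An approximation within $2^{n^{1-\delta}}$ therefore detects the clique. Finally, $p=2\kappa+1$, and $L$ is bounded by a polynomial in $N$ whose degree depends only on $\delta$. □

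### 2.3 The probability of failure

**Theorem 4** *If $x^*$ is nondegenerate basic, then $P_{\rm fail}$ can be estimated in time $L^{O(p)}\varepsilon^{-O(1)}$.*

**Proof** Write $\boldsymbol\lambda=\{\lambda:U\lambda\le u\}$. The point $x^*$ fails for $C$ exactly when $\boldsymbol\lambda$ and the $n$ half-spaces (4) have no common point. By Helly's theorem, this happens if and only if

$$U\lambda\le u,\qquad D_IC^T\lambda\ge0$$

is unsolvable for some set $I$ of at most $p+1$ rows of $D$. By the Farkas lemma, the latter is equivalent to solvability of

$$CD_I^T\mu=U^Ty,\qquad u^Ty\le-1,\qquad \mu,y\ge0.$$

After substitution (6), the parameter $a_{ij}$ occurs only in the product $a_{ij}(D_I^T\mu)_j$. We thus have at most $(n+1)^{p+1}$ systems of the form (5), with $w=\mu$ and $k=p+1$. Apply Theorem 1. □

For bounded $\boldsymbol\lambda$, the failing matrices form a relatively open subset of $\boldsymbol C$. So $P_{\rm fail}=0$ exactly when $x^*$ never fails, which is (III)-efficiency in the terminology of Hladík (2022). For arbitrary feasible points this property is co-NP-hard even with one criterion (Hladík 2012). This gives the last row of Table 1. The exponent in Theorem 4 also has the right order.

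**Proposition 5** *For nondegenerate basic solutions, $P_{\rm fail}$ cannot be approximated within any finite factor in randomized polynomial time unless NP = RP. Under rETH, the same holds for time $f(p)L^{o(p)}$ with $f$ computable.*

**Proof** Take a graph and a number $\kappa\ge2$. Let $l=(i,j,\alpha,\beta)$ range over the quadruples with $1\le i<j\le\kappa$ and $\alpha$ adjacent to $\beta$, and let $r$ be their number. The feasible set is the simplicial cone

$$t\ge0,\qquad\theta_{i\alpha}\ge0,\qquad u_l\le\theta_{i\alpha}+\theta_{j\beta}-t,$$

and $x^*=0$. Put $g_i:=\sum_\alpha\theta_{i\alpha}-t$ and $\gamma:=\binom\kappa2-1$. One criterion has weight $1$ and equals

$$\sum_lc_lu_l-\gamma t-2r\sum_ig_i,\qquad c_l\in[0,1].$$

The other $\kappa$ criteria are $rg_i$, with weights in $[1,2]$. By the minimax theorem, $x^*$ fails if and only if some feasible point has a positive scalarized value for all weights, that is,

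$$\sum_lc_lu_l-\gamma t-r\sum_i\max(g_i,0)>0. \tag{8}$$

Suppose there is a clique of size $\kappa$. Take $t=1$, let $\theta$ indicate its vertices, and put each $u_l$ at its upper bound. Set $c_l=1$ on the $\binom\kappa2$ selected quadruples and $c_l=0$ elsewhere. The left side of (8) is then $1$, so $P_{\rm fail}>0$.

Suppose there is no such clique. We have

$$\sum_lc_lu_l\le\Psi:=\sum_l\max(\theta_{i\alpha}+\theta_{j\beta}-t,0).$$

Decrease the entries of $\theta$ by a total of $\sum_i\max(g_i,0)$ so that $\theta\ge0$ and all $g_i\le0$. This lowers $\Psi$ by at most $r$ times that total. For fixed $t$, the convex function $\Psi$ attains its maximum over $\{\theta\ge0,\ g_i\le0\}$ at a vertex. There it equals $t$ times the number of adjacent pairs in a list of at most $\kappa$ vertices, which is at most $\gamma t$. Thus (8) is impossible and $P_{\rm fail}=0$. The instance has polynomial size and $p=\kappa+1$. □

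### 2.4 Reduction to images of polytopes

We turn to the proof of Theorem 1. Treating the products $z_j$ as new variables is the usual way to linearize an interval system (Oettli and Prager 1964). It produces convex sets, but the map back to $a$ is nonlinear, is not injective, and may distort volume exponentially. We will correct for the distortion by a Jacobian and for the multiplicity by marking one point in each fibre. The main issue is to keep the variance polynomial.

We use the following known facts.

- **(F1)** Let a polytope $K$ of dimension $d$ be given as a projection of a rational polyhedron. In polynomial time one finds rational affine coordinates on its affine hull in which $\mathbb B\subseteq K\subseteq R\mathbb B$, with $R=(d+1)^{O(1)}$ (Grötschel et al. 1988). Its volume can be estimated in time polynomial in the size and $1/\varepsilon$. In time polynomial in the size and $\log(1/\delta)$, one can generate a point that, with probability at least $1-\delta$, lies within distance $\delta$ of an exactly uniform point of $K$ (Dyer et al. 1991).
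- **(F2)** If $E$ is a measurable subset of relative volume $\beta>0$ in a convex body $K\subset\mathbb R^d$, then $\sup_K|f|\le(4d/\beta)^\nu\sup_E|f|$ for every polynomial $f$ of degree at most $\nu$ (Brudnyi and Ganzburg 1973).
- **(F3)** A univariate polynomial of degree at most $\nu$ satisfies $\max_{[0,1]}|f'|\le2\nu^2\max_{[0,1]}|f|$ (Markov's polynomial inequality; see Borwein and Erdélyi 1995).

**Lemma 6** *A nonzero integer polynomial $f$ of degree at most $\nu\ge1$ in $d$ variables satisfies*

$$\operatorname{vol}\{a\in[0,1]^d:\ |f(a)|\le\delta\}\le4d\nu\,\delta^{1/\nu}.$$

**Proof** The polynomial is nonzero at some point of the grid $\{0,1/\nu,\dots,1\}^d$. Its value there is an integer multiple of $\nu^{-\nu}$. Hence $\sup|f|\ge\nu^{-\nu}$ on the cube, and (F2) applies. □

Fix one system (5). For $s\in\{-1,0,1\}^M$, call $j$ *active* if $s_j\ne0$, and let $r$ be the number of active indices. Let $K_s$ be the convex set of pairs $(w,z)$ that satisfy $Fw+Gy+Hz\le g$ for some $y$, together with

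$$\operatorname{sgn}\ell_j(w)=s_j,\qquad 0\le s_jz_j\le s_j\ell_j(w)\ \ (j\text{ active}),\qquad z_j=0\ \ (j\text{ inactive}).$$

Define

$$\pi(w,z):=\big(z_j/\ell_j(w)\big)_{j\text{ active}}.$$

For $K\subseteq K_s$, let $\Omega(K)$ consist of the points of $[0,1]^M$ whose active part belongs to $\pi(K)$. Then $\Omega=\bigcup_s\Omega(K_s)$ and $\operatorname{vol}\Omega(K)=\operatorname{vol}\pi(K)$. If $r=0$ and $K\neq\emptyset$, then $\Omega(K)$ is the whole cube.

Let $r\ge1$, and let $v\in\mathbb R^d$ be affine coordinates on the affine hull of a convex set $K\subseteq K_s$. Note that $d\le r+k$. Let $W(v)$ be the $r\times d$ matrix with rows $\ell_j\nabla z_j-z_j\nabla\ell_j$. The Jacobian of $\pi$ is

$$J(v)=\frac{\sqrt{Q(v)}}{\prod_{j\text{ active}}\ell_j(v)^2},\qquad Q:=\det(WW^T), \tag{9}$$

and $Q$ is a polynomial of degree at most $2r$. If $Q\equiv0$, which includes the case $d<r$, then $\pi(K)$ has measure zero by Sard's theorem.

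Assume $d\ge r$. Within the domain of $\pi$, the fibre over $a$ coincides with the affine subspace

$$E_a:=\{v:\ z_j(v)=a_j\ell_j(v)\text{ for all active }j\}.$$

Again by Sard's theorem, for almost every $a$ the fibre is empty or has dimension $d-r$. The coarea formula (Federer 1969) states that

$$\int_ZJ\,dv=\int_{\mathbb R^r}\operatorname{vol}_{d-r}(E_a\cap Z)\,da \tag{10}$$

for every Borel set $Z$ in the domain of $\pi$. In particular,

$$\int_ZJ\,dv\le\omega_{d-r}R^{d-r}\operatorname{vol}\pi(Z)\qquad\text{if }Z\subseteq R\mathbb B. \tag{11}$$

**Lemma 7** *The volume of $\Omega$ is zero or at least $2^{-L^{O(1)}}$.*

**Proof** Choose $s$ with $\operatorname{vol}\Omega(K_s)>0$. We may assume $r\ge1$, so that $Q\not\equiv0$. The closure of $K_s$ is a projection of a rational polyhedron of size $L^{O(1)}$. Hence the relative interior of $K_s$ contains a parallelepiped of the same dimension $d$ whose vertices have size $L^{O(1)}$. Take coordinates in which it is $[0,1]^d$.

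Clearing denominators and applying Lemma 6, we get $Q\ge2^{-L^{O(1)}}$ on half of this cube. Since $|\ell_j|\le2^{L^{O(1)}}$ there, the integral of $J$ over the cube is at least $2^{-L^{O(1)}}$. Apply (11) with $R=\sqrt d$. □

**Lemma 8** *For $\eta\in(0,1/2]$, one can construct in time $L^{O(k)}\eta^{-O(1)}$ a list of polytopes $K$ with the following properties.*

1. *Each lies in some $K_s$ and is a projection of a polyhedron of size $(L\log(2/\eta))^{O(1)}$.*
2. *Each satisfies $\max_K|\ell_j|\le2\min_K|\ell_j|$ for its active indices $j$.*
3. *The union of the sets $\Omega(K)$ has volume at least $(1-\eta)\operatorname{vol}\Omega$.*

**Proof** Let $a\in\Omega(K_s)$. Substitute $z_j=a_j\ell_j(w)$ in (5), and maximize a new variable $\tau$ under the additional constraints

$$\tau\le1,\qquad s_j\ell_j(w)\ge\tau\ \ (j\text{ active}),\qquad\ell_j(w)=0\ \ (j\text{ inactive}).$$

The optimal value is positive. By Cramer's rule, there is an optimal solution whose nonzero entries are quotients of subdeterminants of the augmented constraint matrix.

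After clearing denominators, these subdeterminants are integer polynomials in $a$ of degree at most $k+1$, bounded by $2^{L^{O(1)}}$ on the cube. Over all $s$, there are at most $2^{L^{O(1)}}$ of them. Suppose $\operatorname{vol}\Omega>0$, since otherwise property 3 is automatic. By Lemmas 6 and 7, outside a set of volume $\eta\operatorname{vol}\Omega$, every subdeterminant that is not identically zero has absolute value at least $2^{-L^{O(1)}\log(2/\eta)}$.

Consequently there is an integer $\beta=L^{O(1)}\log(2/\eta)$, computable from $L$ and $\eta$, such that every $a\in\Omega$ outside this set admits a solution with

$$\|w\|_\infty\le2^\beta,\qquad|\ell_j(w)|\in\{0\}\cup[2^{-\beta},2^\beta]\quad\text{for all }j. \tag{12}$$

Consider the arrangement in $\mathbb R^k$ of the hyperplanes $\ell_j(w)=0$ and $\ell_j(w)=\pm2^i$, for $|i|\le\beta$ and nonconstant $\ell_j$. It has $(L\beta)^{O(k)}$ relatively open faces. They can be listed within the same time bound by inserting one hyperplane at a time and solving linear programs.

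Keep the faces that satisfy the second condition in (12). The signs $s$ are constant on the closure of each such face. Let $K$ be the part of $K_s$ in which $w$ lies in this closure and $\|w\|_\infty\le2^\beta$. These polytopes have properties 1–3. The time bound follows from $(\log(2/\eta))^{O(k)}\le(2k)^{O(k)}/\eta$. □

### 2.5 Controlling the Jacobian

Fix a polytope $K$ from Lemma 8 with $1\le r\le d$. Choose rational coordinates $v=(v',v'')$, where $v'\in\mathbb R^h$ and $h\le k$, such that

$$w\text{ depends only on }v',\qquad\mathbb B\subseteq K\subseteq R\mathbb B,\qquad R=L^{O(1)}.$$

To obtain them, start from coordinates with the first property and normalize the ellipsoid from (F1) by a triangular change of variables. Rounding the square roots in this change affects $R$ only by a constant factor.

Put

$$\nu:=2d+10r,\qquad\rho:=\frac1{16\nu^2},\qquad K^+:=(1+\rho)K.$$

Then $K+\rho\mathbb B\subseteq K^+$. By property 2 of Lemma 8, no active $\ell_j$ vanishes on $K^+$, and $|\ell_j|$ varies there by a factor of at most $(2+\rho)/(1-\rho)\le3$.

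Cut $K^+$ by a rational grid in the variables $v'$ whose cells have diameter at most $\rho$. This gives $L^{O(k)}$ polytopes, which we call *strata*. The next lemma is the key estimate. It says that $J$ can be very large only on strata that are correspondingly small.

**Lemma 9** *For every stratum $S$ and every $v\in S$,*

$$\operatorname{vol}(S)\,J(v)\le4(8d)^k\int_KJ.$$

**Proof** For $u$ in the projection of $K^+$ to $\mathbb R^h$, let $\sigma(u)$ be the $(d-h)$-dimensional volume of the slice $\{v\in K^+:v'=u\}$. Let $(v_*,u_*)$ attain

$$\Phi:=\max\{J(v)\sigma(u):\ v\in K^+,\ \|u-v'\|\le\rho\}.$$

By Fubini's theorem,

$$\operatorname{vol}(S)J(v)\le\omega_h\rho^h\Phi\qquad(v\in S). \tag{13}$$

We may assume $\Phi>0$. It remains to bound $\int_KJ$ from below.

*Step 1: moving away from the maximum.* Take $\xi=(\xi',0)$ with $\|\xi\|\le1/4$, and put $v_t:=(1-t)v_*+t\xi$ for $0\le t<1$. The point $u_t:=(1-t)u_*+t\xi'$ is within distance $\rho$ of $v_t'$. Convexity of $K^+$ gives $\sigma(u_t)\ge(1-t)^d\sigma(u_*)$. Hence maximality of $\Phi$ yields

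$$(1-t)^dJ(v_t)\le J(v_*).$$

For active $j$ we also have

$$|\ell_j(v_t)|\le(1+2t)|\ell_j(v_*)|\le(1-t)^{-2}|\ell_j(v_*)|.$$

The polynomial $f(t):=(1-t)^{2d+8r}Q(v_t)$ has degree at most $\nu$. By (9) and the last two inequalities,

$$0\le f(t)\le(1-t)^{2d}J(v_t)^2\prod_{j\text{ active}}\ell_j(v_*)^4\le f(0).$$

From now on let $t:=4\rho=1/(4\nu^2)$. Fact (F3) gives $f(t)\ge f(0)/2$, and therefore

$$(1-t)^dJ(v_t)\ge J(v_*)/2. \tag{14}$$

*Step 2: the slice through $v_t$ is large.* Since $(1-t)(1+\rho)+t/2\le1$, we have

$$(1-t)K^++\tfrac t2\mathbb B\subseteq K.$$

In particular, $v_t\in K$. Let $Z:=\{v\in K:v'=v_t'\}$. The vector

$$\zeta:=\xi+\frac{1-t}{t}\,(v_*'-u_*,0)$$

has norm at most $1/2$. The map $v\mapsto(1-t)v+t\zeta$ thus sends the slice of $K^+$ over $u_*$ into $Z$. Hence

$$\operatorname{vol}_{d-h}Z\ge(1-t)^d\sigma(u_*). \tag{15}$$

*Step 3: on a slice, the degree is small.* All $\ell_j$ are constant on $Z$, and $\nabla\ell_j$ vanishes outside the first $h$ coordinates. So only $h$ columns of $W$ vary on $Z$, and they vary affinely. By the Cauchy–Binet formula, the restriction of $J^2$ to $Z$ is a polynomial of degree at most $2k$.

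Apply (F2) to the set on which $J$ is at most its median. It follows that $J\ge(8d)^{-k}J(v_t)$ on at least half of $Z$. This is also true when $Z$ is a point. With (14) and (15) we obtain

$$\int_ZJ\ge\frac{\Phi}{4(8d)^k}.$$

As $\xi$ varies, $v_t'$ fills an $h$-dimensional ball of radius $t/4=\rho$. Integrating over this ball and comparing with (13) proves the lemma. □

### 2.6 The algorithm

**Proof of Theorem 1** Apply Lemma 8 to each system with $\eta=\varepsilon/(2T)$. If a nonempty polytope has no active index, return $1$. Otherwise discard the empty polytopes and those with $d<r$. Number the others $K_1,K_2,\dots$, and put

$$V:=\operatorname{vol}\bigcup_i\Omega(K_i).$$

This differs from the required volume by a relative error of at most $\varepsilon/2$.

Following Karp et al. (1989), we charge a parameter vector to the first set that contains it:

$$\Delta_i:=\Omega(K_i)\setminus\bigcup_{i'<i}\Omega(K_{i'}).$$

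We use the same principle inside the fibres. For $a\in\Omega(K_i)$, let $\gamma_i(a)$ be the lexicographically smallest point of $E_a\cap K_i$, in the coordinates of Sect. 2.5. Both membership in $\Delta_i$ and the point $\gamma_i(a)$ are found by linear programming.

For each $i$ and each stratum $S$ of $K_i^+$ of positive volume, perform the following trial.

1. Draw $v$ uniformly from $S$.
2. Let the active part of $a$ be $\pi(v)$, and draw its other entries uniformly from $[0,1]$.
3. If $a\in\Delta_i$ and $\|v-\gamma_i(a)\|\le\rho$, put
$$Y_S:=\frac{\operatorname{vol}(S)\,J(v)}{\omega_{d-r}\,\rho^{d-r}}.$$
Otherwise put $Y_S:=0$.

Let $Y$ be the sum of all $Y_S$.

*Mean.* The ball of radius $\rho$ around $\gamma_i(a)$ lies in $K_i^+$; this is why the polytope was enlarged. For almost every $a\in\Delta_i$, the accepted part of $E_a$ therefore has volume exactly $\omega_{d-r}\rho^{d-r}$. By (10) and Fubini's theorem, the strata of $K_i^+$ contribute $\operatorname{vol}\Delta_i$ to the mean. Thus $\mathbb EY=V$.

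*Variance.* Lemma 9, inequality (11) and the bound $d-r\le k$ give

$$0\le Y_S\le4(8d)^k(R/\rho)^k\operatorname{vol}\Omega(K_i)\le L^{O(k)}V. \tag{16}$$

Summing over all strata, we get $0\le Y\le\Gamma V$ for a known number $\Gamma=L^{O(k)}(T/\varepsilon)^{O(1)}$. Hence $\operatorname{Var}Y\le\Gamma V^2$. By Chebyshev's inequality, the average of $O(\Gamma/\varepsilon^2)$ independent copies of $Y$ is within $\varepsilon V$ of $V$ with probability at least $9/10$.

*Precision.* Estimate the volumes of the strata by (F1), taking medians of repeated runs to make all estimates reliable simultaneously. Since all terms of $Y$ are nonnegative, this changes $Y$ only by a factor $1\pm\varepsilon$.

The tests in step 3 involve linear programs whose data are rational functions of the sampled numbers. Let $L_1=(L\log(2T/\varepsilon))^{O(1)}$ bound the sizes of all polytopes and strata. By Cramer's rule, the outcomes of the tests are determined by the signs of at most $2^{L_1^{O(1)}}$ integer polynomials in the sampled numbers. Their degrees and coefficient sizes are $L_1^{O(1)}$. Add an integer multiple of $Q$ to this family.

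A stratum of positive volume has volume at least $2^{-L_1^{O(1)}}$. Apply Lemma 6 on a rescaled cube containing the sample space. With probability at least $1-\delta$, all nonzero polynomials of the family exceed $2^{-L_1^{O(1)}\log(2/\delta)}$ in absolute value at an exact sample. An approximation of that sample to $L_1^{O(1)}\log(2/\delta)$ bits then gives the same test outcomes, and it gives $J$ within a factor $1\pm\varepsilon$. Fact (F1) supplies such approximations. Take $\delta$ to be a small constant divided by the total number of trials.

With probability at least $3/4$, the total relative error is $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

## 3 Examples

**Example 1** Example 3 of Hladík (2022) has the data

$$\boldsymbol C=\begin{pmatrix}[5,6]&[-1,1]\\ [0,1]&[7,8]\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad\boldsymbol\lambda=([3,4],[2,3])^T,$$

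and the solution considered there is not (III)-efficient. The first inequality of (4) always holds. For the second, the best weights are always $(3,3)^T$. Failure therefore means

$$(6-C_{11})+(C_{12}+1)+(1-C_{21})+(C_{22}-7)<1.$$

This is a simplex of volume $1/24$ in a box of volume $2$. Hence $P_{\rm fail}=1/48$, and the rejected solution is efficient in almost 98% of the scenarios.

**Example 2** Take the feasible set $[-1,0]^2$, the vertex $x^*=0$, unrestricted positive weights, and

$$C=\begin{pmatrix}\alpha&-\gamma\\-\beta&\delta\end{pmatrix},\qquad\alpha,\beta,\gamma,\delta\in[0,1].$$

For positive parameters, $x^*$ is efficient exactly when $\alpha\delta\ge\beta\gamma$, so $P_{\rm eff}=1/2$. In the slice $\alpha=\delta=1/2$ the condition is $\beta\gamma\le1/4$. A convex subset of this slice contains at most one point of the bounding hyperbola. Thus the favourable set is not a finite union of convex sets. The slice $\beta=\gamma=1/2$, after taking closures, shows the same for its complement.

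**Example 3** Let the feasible set be $[-1,1]$ and $x^*=0$. Take two criteria with coefficients $c_1,c_2\in[-1,1]$ and weights in $[1,2]$. Optimality means $\lambda_1c_1+\lambda_2c_2=0$. Any finite set of weight vectors covers a set of costs of probability zero. Yet $P_{\rm eff}=1/4$, the probability that $c_1/c_2\in[-2,-1/2]$.

**Example 4** Take the cube $[0,1]^n$, two criteria with all coefficients in $[-1,1]$, and unrestricted positive weights. As the ratio of the weights varies, the optimal value of $x_j$ switches once if $C_{1j}C_{2j}<0$, and almost surely never otherwise. The switches almost surely occur at distinct ratios. The expected number of efficient vertices is therefore $1+n/2$. By symmetry, each vertex has

$$P_{\rm eff}=(1+n/2)\,2^{-n}.$$

Exponentially small probabilities thus occur in the simplest biobjective problems.

## 4 Extensions

### 4.1 Random weights

Suppose that $\boldsymbol\lambda$ is bounded and that the weights are also drawn uniformly, independently of the costs. The probability that $x^*$ solves (2) is then an acceptability index in the sense of Lahdelma et al. (1998). Add to (3) the equations

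$$\lambda_i=\underline\lambda_i+a_i'(\overline\lambda_i-\underline\lambda_i)$$

with new parameters $a_i'\in[0,1]$. They have the form (5) with $\ell\equiv1$. So this index can be estimated, at any feasible point, within the time bound of Theorem 2.

### 4.2 Other input sets

The proofs of Theorems 2 and 4 use only that $\boldsymbol\lambda$ is a rational polyhedron. They therefore allow normalized or ranked weights. The proof of Theorem 4 uses nondegeneracy only to obtain explicit inequalities for the normal cone. It applies whenever such inequalities are available, for example at any feasible point with linearly independent active constraints.

Theorem 2 also holds if the uncertain rows $c_i$ are independent and uniform on full-dimensional rational polytopes $\{c_i:F_ic_i\le f_i\}$. Enclose each polytope in a box and add the constraints $F_i(\lambda_ic_i)\le\lambda_if_i$ to (3). Since $\lambda_i>0$, they express membership in the polytope. Apply Theorem 1 and divide by the relative volumes of the polytopes, estimated by (F1).

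### 4.3 How to generate a typical failure?

Suppose that $V>0$ in Sect. 2.6. The computation of the mean remains valid when $a$ is restricted to any Borel set. Choose a stratum uniformly at random, perform its trial, and accept $a$ with probability $Y_S/B$. Here $B$ is the bound (16), evaluated at an upper estimate of $V$ that is accurate within a constant factor.

With exact samples and volumes, the accepted point is uniform on $\bigcup_i\Omega(K_i)$, and the expected number of trials is $L^{O(k)}(T/\varepsilon)^{O(1)}$. Under the assumptions of Theorem 4, and if $P_{\rm fail}>0$, we can therefore draw an approximately uniform failure scenario, however rare failures are.

## 5 Conclusion

For a fixed number of criteria and independent uniform interval costs, the probability of efficiency can be computed to any relative accuracy in randomized polynomial time. At nondegenerate basic solutions the same is true of the probability of failure. Under rETH the exponents must grow linearly with the number of criteria, as ours do.

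The results concern complexity. The constants in the exponents are large, and we make no claim of practical speed. It remains open to find a fast implementation for two or three criteria, and to decide whether the probability of failure can be estimated at degenerate solutions of transportation problems.
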